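# A Short Proof of Empirical Bayes Efficiency With Many Regressors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the main efficiency results of Knox, Stock and Watson (2004) for Gaussian regression with many orthonormal regressors. Their parametric and nonparametric empirical Bayes estimators are asymptotically optimal in the sense of Robbins, and the nonparametric estimator asymptotically attains the minimum equivariant risk, uniformly over balls of coefficients. One bias–variance calculation handles the Bayes and frequentist risks together. The lower bound for equivariant estimators follows from a symmetry identity and the Cauchy–Schwarz inequality. It replaces a finite-sample inequality in the original argument that is false as stated.

Key Words: Compound decision problem, permutation equivariance, kernel score estimation, Tweedie's formula

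## 1. Introduction

This paper concerns estimation under quadratic loss in a Gaussian regression whose number $K$ of orthonormal regressors grows with the sample size. Knox, Stock and Watson (2004), henceforth KSW, correct each least squares (OLS) coefficient using an estimate of the score of its marginal distribution. Their main results are that this does as well asymptotically as the Bayes estimator with known prior (their Theorem 1), and as well as the best permutation equivariant estimator (their Theorem 2(b)). Their proof uses a nested decomposition of the risk and two lemmas containing eleven estimates. Those estimates, and the uniformity needed for Theorem 2(b), are referred to an unpublished supplement.

Two lines of work bear on these results. The first shows that a feasible estimator can match the best *separable* rule, one that applies a fixed function to each coordinate. Examples are Edelman (1988), Zhang (1997), Brown and Greenshtein (2009), and Jiang and Zhang (2009), all for estimators other than those of KSW.

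The second shows that equivariant rules gain little over separable ones. Hannan and Robbins (1955) and Hannan and Huang (1972) treat finite parameter sets, and Mashayekhi (1993) treats compact ones. The results of Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) cover bounded normal means. The balls used by KSW, however, contain coefficients of order $\sqrt K$. Liang and Han (2026, Theorem 1.9) cover such sets, with a much better rate than ours. They use divergence bounds for permutation mixtures, which rest on an inequality for permanents and a higher-order Cheeger inequality.

This paper makes three contributions. First, the nonparametric estimator is analyzed once, for independent coefficients with arbitrary distributions. This gives the Bayes result and the uniform frequentist result together. Second, the parametric estimator is handled by continuity and domination, with no derivative bounds or rates. Third, the equivariant lower bound is derived directly from the identity (A.7) below, without computing the best equivariant rule or any divergence between mixtures. KSW obtain this bound from their Theorem 2(a), to which Section 3.2 gives a counterexample. Our proofs use only textbook probability.

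Several ingredients are borrowed. Viewing a compound risk as the Bayes risk of a randomly chosen coordinate goes back to Robbins (1951). The comparison with a regularized score in (A.3) is that of KSW, who follow van der Vaart (1988) and Bickel et al. (1993). Linear growth bounds like (A.5) are standard [e.g. Polyanskiy and Wu (2016)]. The closest precedent for our lower bound is Greenshtein and Ritov (2009), who also average likelihood ratios across coordinates. What appears to be new is the symmetric form (A.7), with a reference density chosen so that the second moments of the likelihood ratios cancel the squared posterior weights exactly. This cancellation is what permits unbounded coefficients.

Section 2 defines the model and estimators, Section 3 states the results, and the Appendix contains the proofs. We do not treat the extension to non-Gaussian errors that KSW state in their Section 4.

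## 2. Risk and Estimators

### 2.1 Model and Risk

There are $T$ observations from the model

$$y = Xb/\sqrt T+\varepsilon,\qquad \varepsilon\mid X,b\sim N(0,\sigma^2I_T),\quad \sigma>0. \tag{2.1}$$

**Assumption 1:** $X'X=TI_K$.

Let $\hat b=T^{-1/2}X'y$, and let $\hat\sigma^2$ be the residual sum of squares divided by $T-K$. By normal regression theory, $b$, $\hat b-b$ and $\hat\sigma^2$ are independent, and

$$\hat b-b\sim N(0,\sigma^2I_K),\qquad E(\hat\sigma^2-\sigma^2)^2=2\sigma^4/(T-K). \tag{2.2}$$

Limits are taken as $K\to\infty$ and $T-K\to\infty$. This includes the KSW nestings $K=\rho T^\delta$ with $0<\rho<1$ and $0<\delta\le1$.

The frequentist risk of an estimator $\tilde b$ is

$$R(b,\tilde b)=K^{-1}\sum_{i=1}^K E(\tilde b_i-b_i)^2. \tag{2.3}$$

The Bayes risk $r_G(\tilde b)$ is the mean of (2.3) when the $b_i$ are i.i.d. with distribution $G$. KSW multiply both risks by $K/T<1$, so the limits proved here imply theirs.

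### 2.2 Bayes and Empirical Bayes Estimators

Let $\phi_\tau$ be the $N(0,\tau^2)$ density, and write $\phi=\phi_\sigma$. For a prior $H$, the marginal density, score and posterior mean of one coordinate are

$$m_H(x)=\int\phi(x-z)\,dH(z),\qquad \ell_H=m_H'/m_H,\qquad \mu_H(x)=x+\sigma^2\ell_H(x). \tag{2.4}$$

The last expression is Tweedie's formula [Robbins (1956)], obtained by differentiating under the integral. The normal Bayes estimator $\hat b^{NB}_H$ has coordinates $\mu_H(\hat b_i)$. Denote its Bayes risk under $H$ by $r^*(H)$.

The feasible estimators use positive sequences $s=s_K$, $h=h_K$ and $q=q_K$.

*Parametric estimator.* Given a family $\{G_\vartheta:\vartheta\in\Theta\}$ and a $\Theta$-valued estimator $\hat\theta$, put $m(x;\vartheta,\tau)=\int\phi_\tau(x-z)\,dG_\vartheta(z)$. In the coordinatewise form analyzed in KSW's appendix,

$$\hat b_i^{PEB}=\hat b_i+\hat\sigma^2\frac{m'(\hat b_i;\hat\theta,\hat\sigma)}{m(\hat b_i;\hat\theta,\hat\sigma)+s}. \tag{2.5}$$

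*Nonparametric estimator.* Let the kernel $w$ be a bounded symmetric probability density with a bounded derivative and a finite fourth moment. Put

$$\hat m_i(x)=\frac1{(K-1)h}\sum_{j\ne i}w\Big(\frac{\hat b_j-x}{h}\Big),\qquad \breve\ell_i=\frac{\hat m_i'(\hat b_i)}{\hat m_i(\hat b_i)+s}, \tag{2.6}$$

$$\hat b_i^{NSEB}=\hat b_i+\hat\sigma^2\,\breve\ell_i\,\mathbf 1\Big\{\hat b_i^2<\frac{\hat\sigma^2\log K}{128},\ |\breve\ell_i|\le q\Big\}. \tag{2.7}$$

### 2.3 Equivariant Estimators

Let $\mathcal B$ be the class of estimators $\tilde b(\hat b)$ with $\tilde b(P\hat b)=P\tilde b(\hat b)$ for every permutation matrix $P$. Let $\tilde G_K$ be the empirical distribution of $b_1,\dots,b_K$, and let $S_M=\{b:K^{-1}\sum_i b_i^2\le M^2\}$.

## 3. Efficiency Results

### 3.1 Results for Empirical Bayes Estimators

The remaining assumptions are also those of KSW.

**Assumption 2:** The $b_i$ are i.i.d. draws from a distribution $G$ with finite variance.

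**Assumption 3:**

(a) $G=G_\theta$ for some $\theta$ in the compact Euclidean set $\Theta$;

(b) each $G_\vartheta$ has a density $g(x;\vartheta)$, and $g$ and $\partial g/\partial\vartheta$ are uniformly bounded;

(c) $E|\hat\theta-\theta|^2=O(1/K)$.

**Assumption 4:**

(a) $s\to0$ and $s^2\log K\to\infty$;

(b) $K^{-1/2}q\to0$ and $K^{-1/6}q\to\infty$;

(c) $K^{1/24}h\log K\to0$ and $K^{2/9}h\to\infty$.

**Theorem 1:** In the model (2.1),

(a) under Assumptions 1–4, $r_G(\hat b^{PEB})\to r^*(G)$; and

(b) under Assumptions 1, 2 and 4, $r_G(\hat b^{NSEB})\to r^*(G)$.

This is KSW's Theorem 1. The proof uses less than is assumed. In part (a), Assumptions 3(b), 3(c) and 4 can be replaced by continuity of $g$ in $\vartheta$, consistency of $\hat\theta$, and $s\to0$; even $s=0$ is allowed. In part (b), and in Theorem 2(b) below, Assumption 4 enters only through

$$s\to0,\qquad q\to\infty,\qquad a_K/s^2\to0,\quad\text{where } a_K=h+K^{-1/2}h^{-2}. \tag{3.1}$$

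The last limit holds because $h=o(K^{-1/24})$, $K^{-1/2}h^{-2}=o(K^{-1/18})$ and $s^{-2}=o(\log K)$.

### 3.2 Results for Equivariant Estimators

**Theorem 2:** Let Assumption 1 hold and let $M<\infty$.

(a) There is a constant $C=C(\sigma,M)$ such that, for all $K$ and all $b\in S_M$,

$$r^*(\tilde G_K)-CK^{-1/7}\ \le\ \inf_{\tilde b\in\mathcal B}R(b,\tilde b)\ \le\ R(b,\hat b^{NB}_{\tilde G_K})=r^*(\tilde G_K).$$

(b) Under Assumption 4,

$$\sup_{b\in S_M}\Big|R(b,\hat b^{NSEB})-\inf_{\tilde b\in\mathcal B}R(b,\tilde b)\Big|\to0.$$

Part (b) is KSW's Theorem 2(b). Their Theorem 2(a) asserts the lower bound in part (a) with no remainder. This cannot hold because, as Greenshtein and Ritov (2009) point out, equivariant rules can improve on separable ones.

For an explicit counterexample, take $K=2$ and $b=(1,-1)$, so that $\hat b^{NB}_{\tilde G_K}$ applies $\mu(x)=\tanh(x/\sigma^2)$ to each coordinate. The variables $\mu(\hat b_1)$ and $-\mu(\hat b_2)$ are i.i.d. and nondegenerate. The equivariant estimator

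$$\tilde b_1=-\tilde b_2=[\mu(\hat b_1)-\mu(\hat b_2)]/2$$

therefore has the same bias as $\hat b^{NB}_{\tilde G_K}$ and half the variance in each coordinate. Its risk is strictly smaller.

### 3.3 The Common Limit of the Two Risks

For completeness we also prove KSW's Theorem 3, with second moments in place of their moments of order greater than two.

**Theorem 3:** Under Assumption 1, if $b\in S_M$ for every $K$ and $\tilde G_K\Rightarrow G$, then $R(b,\hat b^{NB}_{\tilde G_K})\to r^*(G)$.

## Appendix

**Definitions and Notation:** Let $b_1,\dots,b_K$ be independent, let $H$ be the average of their distributions, and suppose that $\int x^2dH\le M^2$. In the Bayes problem $H=G$. In the frequentist problem the $b_i$ are constants and $H=\tilde G_K$. We drop the subscript $H$ in (2.4) and write $\|W\|=(EW^2)^{1/2}$. Constants $C$ depend only on $\sigma$, $M$ and, in Lemma 2, $w$.

Draw $I$ uniformly from $\{1,\dots,K\}$, independently of everything else, and put

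$$B=b_I,\qquad Y=\hat b_I,\qquad \xi=Y-B,\qquad e=B-\mu(Y).$$

Then $B\sim H$ and $\xi\sim N(0,\sigma^2)$ are independent, $Y$ has density $m$, and $\mu(Y)=E[B\mid Y]$. In particular $\|\mu(Y)\|\le M$ and $\|e\|\le M$. In either problem the risk of $\tilde b$ is $\|\tilde b_I-B\|^2$, while $r^*(H)=\|e\|^2$. The triangle inequality gives

$$\big|\,\|\tilde b_I-B\|-\|e\|\,\big|\le\|\tilde b_I-\mu(Y)\|. \tag{A.1}$$

So the risk is $r^*(H)+o(1)$ whenever the right side tends to zero.

**Lemma 1:** For every event $D$ and every $\eta>0$,

(a) $\|\ell(Y)\mathbf 1_D\|+\|e\mathbf 1_D\|\le C\Pr(D)^{1/4}$; and

(b) $\Pr(m(Y)\le\eta)\le C\eta^{2/3}$.

**Proof:** We have $\sigma^2\ell(Y)=-E[\xi\mid Y]$ and $e=E[\xi\mid Y]-\xi$. By Jensen's inequality both have fourth moments at most $C$, so (a) follows from Cauchy–Schwarz. Splitting according to whether $|Y|\le A$ bounds the probability in (b) by $2A\eta+(M^2+\sigma^2)/A^2$. Take $A=\eta^{-1/3}$. ∎

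**Lemma 2:** Under (3.1), $\|\hat b_I^{NSEB}-\mu(Y)\|\to0$, uniformly over the distributions of $b$ allowed above.

**Proof:** Let $f_j$ be the density of $\hat b_j$, so that $m=K^{-1}\sum_jf_j$. Each $f_j$ is a mixture of translates of $\phi$, so $f_j$, $f_j'$ and $f_j''$ are bounded by $C$. For $k=0,1$,

$$E\hat m_i^{(k)}(x)=\frac1{K-1}\sum_{j\ne i}\int w(z)f_j^{(k)}(x+hz)\,dz.$$

The case $k=0$ is a change of variables, and the case $k=1$ follows by differentiating it. Thus the bias of $\hat m_i^{(k)}(x)$ for $m^{(k)}(x)$ is at most $C(h+1/K)$.

Once $h\le1$, $\hat m_i^{(k)}(x)$ is an average of $K-1$ independent terms bounded by $Ch^{-2}$. Its variance is therefore at most $C/(Kh^4)$. Both bounds are uniform in $x$, and the function $\hat m_i$ is independent of $\hat b_i$. Conditioning on $(I,Y)$ gives

$$\|\hat m_I^{(k)}(Y)-m^{(k)}(Y)\|\le Ca_K,\qquad k=0,1. \tag{A.2}$$

With all functions evaluated at $Y$,

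$$\breve\ell_I-\ell=\frac{\hat m_I'-m'}{\hat m_I+s}+\frac{m'\,(m-\hat m_I)}{(\hat m_I+s)(m+s)}-\frac{s}{m+s}\,\ell. \tag{A.3}$$

By (A.2), the first two terms have norm at most $Ca_K/s^2$ once $s\le1$. Since $s/(m+s)\le\sqrt s+\mathbf 1\{m\le\sqrt s\}$, Lemma 1 bounds the norm of the third by $Cs^{1/12}$. Hence $\|\breve\ell_I-\ell\|\to0$.

Let $D$ be the event that the indicator in (2.7) vanishes for $i=I$. By Chebyshev's inequality and (2.2),

$$\Pr(D)\le\Pr(\hat\sigma^2<\sigma^2/2)+C/\log K+\|\breve\ell_I\|^2/q^2\to0.$$

Finally, $\hat b_I^{NSEB}-\mu(Y)=\hat\sigma^2\breve\ell_I\mathbf 1_{D^c}-\sigma^2\ell$, and $\hat\sigma^2$ is independent of $(\breve\ell_I,\ell)$. Therefore

$$\|\hat b_I^{NSEB}-\mu(Y)\|\le\|\hat\sigma^2\|\,\|\breve\ell_I-\ell\|+\|\hat\sigma^2-\sigma^2\|\,\|\ell\|+\sigma^2\|\ell\mathbf 1_D\|. \tag{A.4}$$

This tends to zero by (2.2) and Lemma 1(a). Every bound depends on the distribution of $b$ only through $M$. ∎

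### Proof of Theorem 1

**Part (a):** For $x\in\mathbb R$, $\vartheta\in\Theta$, $\tau>0$ and $s\ge0$, let

$$\Delta(x;\vartheta,\tau,s)=\frac{\int(z-x)\phi_\tau(z-x)\,dG_\vartheta(z)}{s+\int\phi_\tau(z-x)\,dG_\vartheta(z)}.$$

Then

$$\hat b_I^{PEB}-\mu(Y)=\Delta(Y;\hat\theta,\hat\sigma,s)-\Delta(Y;\theta,\sigma,0).$$

By Scheffé's lemma, $G_\vartheta$ is continuous in $\vartheta$ in total variation, so $\Delta$ is jointly continuous. The distribution of $Y$ does not depend on $K$, and $(\hat\theta,\hat\sigma,s)\to(\theta,\sigma,0)$ in probability. The difference therefore tends to zero in probability. By (A.1), it remains to show that its square is uniformly integrable.

Continuity and the compactness of $\Theta$ give an $A$ with $G_\vartheta([-A,A])\ge1/2$ for all $\vartheta$. With $a=|x|+A$, the denominator of $\Delta$ is at least $\phi_\tau(a)/2$. For $t\ge0$,

$$t\,\phi_\tau(a+t)\le te^{-t^2/(2\tau^2)}\phi_\tau(a)\le\tau\phi_\tau(a).$$

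It follows that $|v|\phi_\tau(v)\le a\phi_\tau(v)+\tau\phi_\tau(a)$ for every real $v$. Using this in the numerator of $\Delta$ gives

$$|\Delta(x;\vartheta,\tau,s)|\le|x|+A+2\tau. \tag{A.5}$$

Since $Y^2$ has a fixed integrable distribution and $E\hat\sigma^4$ is bounded, uniform integrability follows.

**Part (b):** Apply Lemma 2 and (A.1) with $H=G$. ∎

### Proof of Theorem 2

**Part (a):** Here $H=\tilde G_K$. The estimator $\hat b^{NB}_H$ belongs to $\mathcal B$ and has risk $\|e\|^2=r^*(H)$, which gives the upper bound.

For the lower bound, take $\tilde b\in\mathcal B$ with finite risk and put $u=\tilde b_I-\mu(Y)$. Then

$$R(b,\tilde b)=r^*(H)+\|u\|^2-2E[ue].$$

By completing the square, it suffices to prove that

$$|E[ue]|\le CK^{-1/14}\|u\|. \tag{A.6}$$

Write $\hat b_{-i}$ for $\hat b$ without its $i$th coordinate. By equivariance, $\tilde b_i-\mu(\hat b_i)=F(\hat b_i;\hat b_{-i})$ for a single function $F$ that is symmetric in its last $K-1$ arguments. Fix $x$ and put

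$$F_i=F(x;\hat b_{-i}),\qquad e_i=b_i-\mu(x),\qquad p_i=\Pr(I=i\mid Y=x)=\frac{\phi(x-b_i)}{Km(x)}.$$

Then $\sum p_i=1$ and $\sum p_ie_i=0$. Because $\hat b_{-i}$ is independent of $\hat b_i$, the conditional means of $ue$, $u^2$ and $e^2$ given $Y=x$ are, respectively,

$$\sum_i p_ie_iEF_i,\qquad U(x)^2=\sum_ip_iEF_i^2,\qquad V(x)^2=\sum_ip_ie_i^2.$$

We may assume $U(x)<\infty$, since this holds for almost every $x$.

Define the independent, mean zero variables

$$Z_j=\frac{\phi(\hat b_j-x)}{\phi(\hat b_j-b_j)}-1.$$

Weighting by $1+Z_j$ changes the mean of $\hat b_j$ from $b_j$ to $x$. Consequently, for all $i$ and $j$,

$$E[F_i(1+Z_j)]=E[F_j(1+Z_i)]. \tag{A.7}$$

Indeed, for $i\ne j$, each side is the mean of the symmetric function $F(x;\cdot)$ evaluated at $(\hat b_k)_{k\ne i,j}$ and one independent $N(x,\sigma^2)$ draw.

Multiply (A.7) by $p_ie_ip_j$ and sum over $i$ and $j$. Using $\sum p_j=1$ and $\sum p_ie_i=0$, we obtain

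$$\sum_ip_ie_iEF_i=E\Big[\Big(\sum_jp_jF_j\Big)\Big(\sum_ip_ie_iZ_i\Big)\Big]-E\Big[\Big(\sum_ip_ie_iF_i\Big)\Big(\sum_jp_jZ_j\Big)\Big]. \tag{A.8}$$

We bound the four sums on the right. By Cauchy–Schwarz,

$$\Big\|\sum_jp_jF_j\Big\|\le U(x),\qquad\Big\|\sum_ip_ie_iF_i\Big\|\le U(x)V(x).$$

A Gaussian integral gives

$$E(1+Z_j)^2=\exp\{(x-b_j)^2/\sigma^2\}=\phi(0)^2/\phi(x-b_j)^2.$$

Hence $p_j\|Z_j\|\le\phi(0)/(Km(x))$, whatever the value of $b_j$. The $Z_j$ are independent and $(K^{-1}\sum e_i^2)^{1/2}\le M+|\mu(x)|$, so

$$\Big\|\sum_jp_jZ_j\Big\|\le\frac{\phi(0)}{\sqrt K\,m(x)},\qquad\Big\|\sum_ip_ie_iZ_i\Big\|\le\frac{\phi(0)\,(M+|\mu(x)|)}{\sqrt K\,m(x)}.$$

Applying Cauchy–Schwarz to the two expectations in (A.8) now yields

$$\big|E[ue\mid Y=x]\big|\le\frac{\phi(0)}{\sqrt K\,m(x)}\,U(x)\,\big(M+|\mu(x)|+V(x)\big). \tag{A.9}$$

Use (A.9) on the event $m(Y)>\eta$, noting that $\|U(Y)\|=\|u\|$ and $\|V(Y)\|=\|e\|\le M$. Use Lemma 1 on the complementary event. Then

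$$|E[ue]|\le\Big(\frac{3M\phi(0)}{\sqrt K\,\eta}+C\eta^{1/6}\Big)\|u\|.$$

The choice $\eta=K^{-3/7}$ gives (A.6).

**Part (b):** By Lemma 2 and (A.1), $R(b,\hat b^{NSEB})-r^*(\tilde G_K)\to0$ uniformly on $S_M$. Combine this with part (a). ∎

### Proof of Theorem 3

By Theorem 2(a), we must show that $r^*(\tilde G_K)\to r^*(G)$. The weak limit $G$ also has second moment at most $M^2$. For any $H$ with this property,

$$r^*(H)=\|\xi-E[\xi\mid Y]\|^2=\sigma^2-\sigma^4\int\frac{m_H'(x)^2}{m_H(x)}\,dx.$$

By Lemma 1(a) and Chebyshev's inequality, the region $|x|>A$ contributes at most $C/A$ to the integral. By Cauchy–Schwarz, the integrand is bounded by $\sup(\phi')^2/\phi<\infty$. It converges pointwise along $\tilde G_K\Rightarrow G$, because $\phi$ and $\phi'$ are bounded and continuous. Apply bounded convergence on $[-A,A]$, and then let $A\to\infty$. ∎
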